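# Exponential Generalization Bounds for $L_q$-Stable Algorithms by Averaging over Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

Near-optimal generalization bounds for stable learning algorithms rest on a moment inequality for sums of weakly interacting functions of independent variables. Yuan & Li (2023) established this inequality under $L_q$-stability by combining the dyadic sample splitting of Bousquet et al. (2020) with the generalized Efron–Stein inequality. We give a short, self-contained proof that needs neither. The normalized sum is exactly the average, over all orderings of the sample, of a double martingale sum. Two applications of one elementary inequality then finish the argument. The proof covers every sample size $N$ and every real $q\ge2$. It also gives smaller constants and replaces the factor $\log N$ by $\sqrt{\log N}$.

## 1 Introduction

A learning algorithm is stable if replacing one training example changes its loss only slightly. It is easy to see that such an algorithm generalizes in expectation. Bounds that hold with high probability are harder, because every term of the empirical risk depends on the whole sample.

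For uniformly stable algorithms, the exponential bound of Bousquet & Elisseeff (2002) multiplies the stability parameter by $\sqrt N$. Feldman & Vondrák (2019) reduced this factor to a polylogarithmic one, and Bousquet et al. (2020) obtained $\log N$ with a much shorter argument. Yuan & Li (2023) carried that argument over to $L_q$-stability, a distribution-dependent condition that accommodates unbounded losses. These near-optimal proofs split the sample at logarithmically many scales and estimate each scale separately. Two recent proofs for uniform stability avoid the splitting and remove the logarithm, but require more machinery (Nguyen-Cung & Nguyen, 2026a;b). This suggests the following question:

> *Can the near-optimal bounds for $L_q$-stable algorithms be obtained from one direct martingale computation?*

We show that they can. A martingale needs an ordering of the sample, and the main idea is to average over all orderings before estimating anything.

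**Notation.** Let $S=(Z_1,\dots,Z_N)$ have independent coordinates in a measurable space $\mathcal Z$, and let $S'=(Z'_1,\dots,Z'_N)$ be an independent copy. The sample $S^{(j)}$ is $S$ with $Z_j$ replaced by $Z'_j$. We write $[N]=\{1,\dots,N\}$ and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$, and $\lesssim$ hides a universal constant. The harmonic numbers are $H_n=\sum_{k=1}^n1/k$, with $H_0=0$, so that $H_{N-1}\le1+\log N$.

### 1.1 Setup and Prior Results

**Problem setup.** In the learning problem the $Z_i$ are identically distributed, and $Z$ is a further copy independent of $(S,S')$. An algorithm $A:\mathcal Z^N\to\mathcal W$ is evaluated with a nonnegative loss $\ell$. The population and empirical risks are
$$R(w)=\mathbb E\,\ell(w;Z),\qquad R_S(w)=\frac1N\sum_{i=1}^N\ell(w;Z_i).$$

**Definition 1** ($L_q$-stability). *The algorithm $A$ is $L_q$-stable with parameter $\gamma_q$ if, for every $i\in[N]$ and for both $\tilde Z=Z$ and $\tilde Z=Z_i$,*
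$$\big\|\ell(A(S);\tilde Z)-\ell(A(S^{(i)});\tilde Z)\big\|_q\le\gamma_q .$$

The notion is due to Celisse & Guedj (2016). The version of Yuan & Li (2023) allows the evaluation point to depend on the sample, and we need only the two cases above.

Following Bousquet et al. (2020), one approximates $N(R(A(S))-R_S(A(S)))$ by a sum $\sum_i g_i(S)$. Each $g_i$ is centered in $Z_i$, and changes by at most $\beta_q$ in $L_q$ when another coordinate is resampled. For such functions, Yuan & Li (2023, Theorem 1) give a universal $\kappa<1.271$ such that, for $q\ge2$,
$$\Big\|\sum_{i=1}^N\big(g_i(S)-\mathbb E[g_i(S)\mid Z_i]\big)\Big\|_q\le4\kappa qN\lceil\log_2N\rceil\beta_q.\tag{1}$$
If also $\|\mathbb E[g_i(S)\mid Z_i]\|_q\le M_q$ for every $i$, their theorem gives
$$\Big\|\sum_{i=1}^Ng_i(S)\Big\|_q\le2\sqrt{2\kappa Nq}\,M_q+4\kappa qN\lceil\log_2N\rceil\beta_q.\tag{2}$$
Their Theorem 2 deduces that an $L_q$-stable algorithm with $\|\ell(A(S);Z)\|_q\le M_q$ satisfies
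$$\|R(A(S))-R_S(A(S))\|_q\lesssim q\gamma_q\log N+M_q\sqrt{q/N}.\tag{3}$$

The simplest earlier route to Eq. (1) that we know is the dyadic proof of those two papers. It pads the sample to a power of two, builds nested partitions, and telescopes each $g_i$ along the blocks containing $i$. Each increment is bounded by a conditional application of the generalized Efron–Stein inequality of Boucheron et al. (2005), or of McDiarmid's inequality in the uniform case. A conditional Marcinkiewicz–Zygmund inequality then handles each block. Finally, the estimates are summed over blocks and over scales.

### 1.2 Our Contribution

We prove Eqs. (1)–(3), in a stronger form, in two steps.

- **An identity.** For each ordering $\pi$ of the sample, let $D^\pi_{ij}$ be the change in the conditional mean of the $i$-th function when the $j$-th variable is revealed, given the earlier variables and the $i$-th one. Then
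$$\frac1N\sum_{i=1}^N\big(g_i-\mathbb E[g_i\mid Z_i]\big)=\frac1{N!}\sum_\pi\ \sum_{j<i}\frac{D^\pi_{ij}}{N-j}.$$
- **An estimate.** For fixed $\pi$, each row of the double sum is a sum of martingale differences, and the row totals are again martingale differences. Its $L_q$-norm is therefore at most $(q-1)\beta_q$ times the Euclidean norm of the weights, which is $\sqrt{H_{N-1}}$.

The martingale inequality used in the second step is classical, and we include its short proof. Nothing is assumed beyond the inequalities of Jensen, Hölder and Minkowski, Fubini's theorem, and calculus.

Telescoping $g_i$ with $Z_i$ held fixed, and gaining a square root twice, are ideas of Bousquet et al. (2020). So is the reduction from algorithms to sums. The new ingredient, to our knowledge, is the identity, which takes the place of the whole multiscale construction.

## 2 Exponential Bounds for $L_q$-Stable Algorithms

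### 2.1 The Moment Inequality

Our main result is the following. Its proof is in Appendix B.1.

**Theorem 1.** *Let $Z_1,\dots,Z_N$ be independent, not necessarily identically distributed, and fix a real $q\ge2$. Let $g_1,\dots,g_N:\mathcal Z^N\to\mathbb R$ be measurable, with each $g_i(S)$ integrable. Suppose that for every $i\in[N]$:*

- *$\mathbb E[g_i(S)\mid S\setminus Z_i]=0$ almost surely;*
- *$\|g_i(S)-g_i(S^{(j)})\|_q\le\beta_q$ for every $j\ne i$.*

*Then*
$$\Big\|\sum_{i=1}^N\big(g_i(S)-\mathbb E[g_i(S)\mid Z_i]\big)\Big\|_q\le(q-1)N\sqrt{H_{N-1}}\,\beta_q.\tag{4}$$
*If moreover $\|\mathbb E[g_i(S)\mid Z_i]\|_q\le M_q$ for every $i$, then*
$$\Big\|\sum_{i=1}^Ng_i(S)\Big\|_q\le\sqrt{(q-1)N}\,M_q+(q-1)N\sqrt{H_{N-1}}\,\beta_q.\tag{5}$$

**Remark 1.** With $k=\lceil\log_2N\rceil$ we have $H_{N-1}\le H_{2^k-1}\le k\le k^2$. Hence Theorem 1 implies Eqs. (1) and (2) for all $N$ and all $q\ge2$, already with $\kappa=1/4$.

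**Remark 2.** Under the stronger hypothesis that the differences are bounded pointwise by $\beta$, Nguyen-Cung & Nguyen (2026b) bound the left side of Eq. (4) by $15qN\beta$. That is better as $N\to\infty$, although Eq. (4) is numerically smaller for all $N\le10^{97}$. Their method may well extend to the $L_q$ hypothesis, and we do not claim that the factor $\sqrt{H_{N-1}}$ is necessary.

### 2.2 Generalization Bounds

Theorem 1 yields the following sharpening of Eq. (3), proved in Appendix B.2.

**Theorem 2.** *Let $N\ge2$ and $q\ge2$. Suppose that $A$ is $L_q$-stable with parameter $\gamma_q$ and that $\|\ell(A(S);Z)\|_q\le M_q$. Then*
$$\|R(A(S))-R_S(A(S))\|_q\le2q\gamma_q\sqrt{H_{N-1}}+2M_q\sqrt{q/N}.\tag{6}$$
*More precisely, with $\bar\ell(z)=\mathbb E\,\ell(A(S);z)$,*
$$\Big\|R(A(S))-R_S(A(S))-\frac1N\sum_{i=1}^N\big(\mathbb E\bar\ell(Z)-\bar\ell(Z_i)\big)\Big\|_q\le2q\gamma_q\sqrt{H_{N-1}}.\tag{7}$$

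**Remark 3.** Suppose that $\ell\le M$ and $\gamma_q\le aq+b\sqrt q$ for all $q\ge2$. For $\delta\le e^{-2}$, apply Markov's inequality to Eq. (6) with $q=\log(1/\delta)$. With probability at least $1-\delta$,
$$|R(A(S))-R_S(A(S))|\lesssim\sqrt{\log N}\,\Big(a\log^2\frac1\delta+b\log^{3/2}\frac1\delta\Big)+M\sqrt{\frac{\log(1/\delta)}N}.$$

**Remark 4.** Both theorems allow $g_i$ and $A$ to depend on a random seed $\xi$ that is independent of the data and is kept when a coordinate is resampled. Add $\xi$ to every conditioning in the statements and proofs, and take $\bar\ell$ and its mean conditionally on $\xi$. The norms remain unconditional, and no other change is needed.

**Remark 5.** Eq. (7) is Lemma 6 of Yuan & Li (2023) with $\sqrt{\log N}$ in place of $\log N$. Their excess risk and sparse estimation arguments use the moment inequality only through that lemma, so Eq. (7) can be substituted there. We do not revisit the other steps of those arguments.

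## 3 Conclusion

The near-optimal moment inequality for $L_q$-stable algorithms follows from an averaging identity and two uses of an elementary martingale bound. The proof needs no padding, partitions, conditional norms or Efron–Stein inequality. The logarithm enters only as a sum of squared weights, which is why it appears under a square root.

## A Preliminaries

We need one auxiliary fact, which appears in this form in Rio (2009). It expresses the smoothness of the $L_q$-norm (Ball et al., 1994; Pinelis, 1994), and the proof below is the standard computation.

**Lemma 1.** *If $q\ge2$ and $Y_1,\dots,Y_n\in L_q$ are martingale differences, then*
$$\Big\|\sum_{k=1}^nY_k\Big\|_q^2\le(q-1)\sum_{k=1}^n\|Y_k\|_q^2.$$

*Proof.* By induction, it suffices to show that $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$ whenever $X,Y\in L_q$ and $\mathbb E[Y\mid X]=0$. This is clear if $X=0$ almost surely.

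Otherwise, let $m(t)=\mathbb E|X+tY|^q$. This function is $C^2$ by dominated convergence, and $m(t)\ge m(0)>0$ by conditional Jensen. Hence $f=m^{2/q}$ is $C^2$ with $f'(0)=0$. Using $2/q\le1$ and then Hölder's inequality,
$$f''\le\frac2q\,m^{2/q-1}m''=2(q-1)\,m^{2/q-1}\,\mathbb E\big[|X+tY|^{q-2}Y^2\big]\le2(q-1)\|Y\|_q^2.$$
Taylor's formula gives $f(1)\le f(0)+(q-1)\|Y\|_q^2$. $\square$

## B Proofs for Section 2

### B.1 Proof of Theorem 1

*Proof.* Write $g_i=g_i(S)$. For a permutation $\pi$ of $[N]$ and $1\le j<i\le N$, define
$$D^\pi_{ij}=\mathbb E\big[g_{\pi(i)}\mid Z_{\pi(1)},\dots,Z_{\pi(j)},Z_{\pi(i)}\big]-\mathbb E\big[g_{\pi(i)}\mid Z_{\pi(1)},\dots,Z_{\pi(j-1)},Z_{\pi(i)}\big],$$
and set
$$T^\pi=\sum_{1\le j<i\le N}\frac{D^\pi_{ij}}{N-j}.$$

**Step 1: averaging over orderings.** Let $j<i$. Exchanging the entries of $\pi$ in positions $i$ and $N$ leaves its first $j$ entries unchanged and turns $D^\pi_{ij}$ into $D^\pi_{Nj}$. This exchange is a bijection on permutations, so $\sum_\pi D^\pi_{ij}=\sum_\pi D^\pi_{Nj}$. For each $j$ there are exactly $N-j$ indices $i>j$. Therefore
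$$\frac1{N!}\sum_\pi T^\pi=\frac1{N!}\sum_\pi\sum_{j=1}^{N-1}D^\pi_{Nj}=\frac1N\sum_{i=1}^N\big(g_i-\mathbb E[g_i\mid Z_i]\big),\tag{8}$$
where the last equality holds because the sum over $j$ telescopes to $g_{\pi(N)}-\mathbb E[g_{\pi(N)}\mid Z_{\pi(N)}]$.

**Step 2: bounding one ordering.** The hypotheses are invariant under relabeling the indices, so we take $\pi$ to be the identity and drop it from the notation. By independence,
$$D_{ij}=\mathbb E\big[g_i(S)-g_i(S^{(j)})\mid Z_1,\dots,Z_j,Z_i\big],$$
so $\|D_{ij}\|_q\le\beta_q$ by Jensen's inequality. Write $T=\sum_iU_i$ with $U_i=\sum_{j<i}D_{ij}/(N-j)$.

- For fixed $i$, the terms of $U_i$ are by definition martingale differences for the filtration $\sigma(Z_i,Z_1,\dots,Z_j)$, $0\le j<i$.
- The $U_i$ are martingale differences for the filtration $\sigma(Z_1,\dots,Z_i)$. Indeed, $U_i$ depends only on $Z_1,\dots,Z_i$. Integrating $g_i$ over $Z_i$ gives zero by hypothesis, so by Fubini's theorem the same is true of each $D_{ij}$, and hence of $U_i$.

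Applying Lemma 1 twice gives
$$\|T\|_q^2\le(q-1)\sum_i\|U_i\|_q^2\le(q-1)^2\sum_{j<i}\frac{\beta_q^2}{(N-j)^2}=(q-1)^2H_{N-1}\,\beta_q^2.$$
Eq. (4) now follows from Eq. (8) and the triangle inequality.

Finally, the variables $\mathbb E[g_i\mid Z_i]$ are also martingale differences for $\sigma(Z_1,\dots,Z_i)$. By Lemma 1, their sum has $L_q$-norm at most $\sqrt{(q-1)N}\,M_q$. Adding this to Eq. (4) gives Eq. (5). $\square$

### B.2 Proof of Theorem 2

We use the reduction of Bousquet et al. (2020, Lemma 7), as adapted by Yuan & Li (2023).

*Proof.* Define
$$g_i(S)=\mathbb E\big[\ell(A(S^{(i)});Z)-\ell(A(S^{(i)});Z_i)\mid S\big].$$
The points $Z$ and $Z_i$ have the same law and are independent of $S^{(i)}$. Hence
$$\mathbb E[g_i(S)\mid S\setminus Z_i]=0,\qquad\mathbb E[g_i(S)\mid Z_i]=\mathbb E\bar\ell(Z)-\bar\ell(Z_i).$$

For $j\ne i$, let $S^{(i,j)}$ be the sample with both coordinates replaced, and put $\Delta(z)=\ell(A(S^{(i)});z)-\ell(A(S^{(i,j)});z)$. Then
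$$g_i(S)-g_i(S^{(j)})=\mathbb E[\Delta(Z)-\Delta(Z_i)\mid S,Z'_j].$$
Both $(S^{(i)},Z'_j,Z)$ and $(S^{(i)},Z'_j,Z_i)$ have the law of $(S,Z'_j,Z)$. By stability, $\Delta(Z)$ and $\Delta(Z_i)$ each have $L_q$-norm at most $\gamma_q$. Thus Theorem 1 applies with $\beta_q=2\gamma_q$.

Next, $R(A(S))-\ell(A(S);Z_i)-g_i(S)$ is the conditional expectation, given $S$, of
$$\big[\ell(A(S);Z)-\ell(A(S^{(i)});Z)\big]-\big[\ell(A(S);Z_i)-\ell(A(S^{(i)});Z_i)\big].$$
Its $L_q$-norm is therefore at most $2\gamma_q$. Averaging over $i$ and using Eq. (4), we bound the left side of Eq. (7) by
$$2\gamma_q+2(q-1)\gamma_q\sqrt{H_{N-1}}\le2q\gamma_q\sqrt{H_{N-1}},$$
since $H_{N-1}\ge1$. This proves Eq. (7).

Jensen's inequality gives $\|\mathbb E\bar\ell(Z)-\bar\ell(Z_i)\|_q\le2M_q$. By Lemma 1, the average of these $N$ variables has $L_q$-norm at most $2M_q\sqrt{q/N}$. Together with Eq. (7), this proves Eq. (6). $\square$

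## C Other Related Work

**Uniform stability without the logarithm.** Nguyen-Cung & Nguyen (2026a) bound an exponential moment on the discrete cube by counting the fixed points of a random map. They then pass to general product spaces by symmetrization, with a separate estimate for the resulting centering error. Nguyen-Cung & Nguyen (2026b) treat Hilbert-valued functions with unequal sensitivities. That proof uses Hoeffding projections, duality, a weak type $(1,1)$ estimate obtained from a convex minimization problem, and Marcinkiewicz interpolation. The main theorems of both papers assume pointwise bounded differences, so as stated they do not contain Eq. (1).

**Stability under moment conditions.** The $L_q$-stability bounds of Celisse & Guedj (2016) and Abou-Moustafa & Szepesvári (2019) come from Efron–Stein inequalities and carry a factor $\sqrt N$ on the stability parameter. Lei et al. (2026) assume that replacement differences are dominated by an envelope with a finite moment. They obtain tail bounds with a sub-Gaussian part and a polynomial part.

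**Averaging over orderings.** Hoeffding (1963) wrote a $U$-statistic as an average of simpler sums over permutations and then applied convexity. Averaging telescoping increments over all orderings is familiar from the value of Shapley (1953). Eq. (8) combines these two devices. The increments of the last function in an ordering are shared equally among all the functions whose variables have not yet been revealed.
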